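# A PATHWISE PROOF OF THE SUN–HONG–HU CONVERGENCE THEOREMS FOR GAUSSIAN PROCESS-BASED SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian process-based search (GPS) samples each solution in proportion to its probability of beating the current best under a fitted Gaussian process. Sun, Hong, and Hu (2011) stated two global convergence theorems for it. One concerns bounded deterministic objectives on compact sets, assumed nearly optimal on neighborhoods of the maximizers that have positive measure. The other concerns noisy objectives on finite sets, with a variance floor in the model and growing batches whose error probabilities are summable. In this paper we derive both theorems from two short lemmas. The first is one application of the Cauchy–Schwarz inequality, and the second looks only at the first acceptance-rejection trial of each iteration. The proof gives almost sure convergence. It requires the correlation to decrease with distance, but not the product inequality originally imposed on it.

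## 1 INTRODUCTION

Global convergence of a random search algorithm is usually proved by showing that no relevant region is neglected forever; see, e.g., Solis and Wets (1981). A standard criterion bounds the probability of sampling the region from below, uniformly over all histories, and asks that these bounds have an infinite sum (Noonan and Zhigljavsky 2022, Theorem 1). Some algorithms for optimization via simulation have a lower-bounded sampling distribution by design, e.g., those of Wang et al. (2025).

The GPS algorithms of Sun, Hong, and Hu (2011) have no such built-in bound. The fitted variance shrinks where the algorithm has sampled, and noisy sample means can be arbitrarily far apart. That paper states two theorems of convergence in probability without proofs. The discrete problem is treated further by Sun, Hong, and Hu (2014), and a continuous variant by Sun, Hu, and Hong (2018).

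The direct route to the theorems has three steps. One expands the fitted variance and bounds it term by term, using a product inequality on the correlations. One then bounds the normalized sampling density from below. Finally, one turns this history-dependent bound into infinitely many visits, by truncating the sample means or by a conditional Borel–Cantelli lemma.

In this paper we replace the first step by a single covariance, and the other two by an observation about independent and identically distributed (i.i.d.) trials. We need no variance formula, product inequality, truncation or martingale theorem. Under the original assumptions, less the product inequality, we obtain both theorems with almost sure convergence.

Several ingredients are borrowed. The acceptance-rejection sampler is that of Sun, Hong, and Hu (2011). Vazquez and Bect (2007) proved convergence of expected improvement by noting that a neglected point keeps a positive variance while the fitted means stay bounded. Malherbe and Vayatis (2017) compare an optimizer that accepts or rejects uniform proposals with pure random search. The closest work is Sun, Hong, and Hu (2014). As we recall it, that article derives the variance bound of Lemma 1 from the product inequality, truncates the sample means from below, and obtains almost sure convergence by showing that every solution is simulated infinitely often. We credit that bound and that plan to it. Its full text was not available to us, so our claim of simplicity refers to the route described above and does not rest on a line-by-line comparison.

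Section 2 gives the setting and the idea. Section 3 proves the two lemmas, and Section 4 deduces the theorems. Section 5 gives an example in which removing the product inequality matters.

## 2 PROPERTIES NEEDED FOR GLOBAL CONVERGENCE

Consider the problem

$$\max_{x\in\Theta} g(x),$$

where $\Theta\subset\mathbb R^d$ is either finite or compact with positive Lebesgue measure. Let $\mu$ be the uniform distribution on $\Theta$. As in Sun, Hong, and Hu (2011), $g$ has a finite lower bound $M$ and attains its maximum $g^*$ on a nonempty set $\Theta^*$. All functions and sets below are assumed measurable.

### 2.1 Common Form of the Algorithms

Both algorithms draw $s\ge1$ points from $\mu$ in iteration $0$, and $s$ independent points from a density $f_k$ in iteration $k\ge1$. Let $\mathbb S_k$ be the set of points drawn through iteration $k$. Each $x\in\mathbb S_k$ has a *recorded value* $\bar G_k(x)$. In the deterministic case it is $g(x)$. In the stochastic case it is the mean of the $N_k(x)$ observations taken at $x$ so far, and $N_k(x)=0$ for $x\notin\mathbb S_k$. Let $\hat g_k^*=\max_{x\in\mathbb S_k}\bar G_k(x)$, and let $x_k^*$ be a point attaining this maximum.

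### 2.2 Idea of the Proof

The sampler proposes a uniform point and accepts it if a uniform random number falls below a threshold. The thresholds depend on the history, but the proposals and random numbers do not. Every region of positive measure is therefore proposed again and again with arbitrarily small random numbers. It can be neglected only if its thresholds come arbitrarily close to zero. With bounded recorded values this requires a vanishing variance, and the variance vanishes only where the algorithm has been sampling.

## 3 TWO LEMMAS ON THE SAMPLING DISTRIBUTION

### 3.1 Variance of the Gaussian Process

Write $\mathbb S_{k-1}=\{x_1,\dots,x_n\}$. In iteration $k$, GPS uses the process

$$Y_k(x)=Z(x)+\sum_{i=1}^n\lambda_i(x)\big[\bar G_{k-1}(x_i)-Z(x_i)+\varepsilon_i\big].\tag{1}$$

Its components are as follows.

- $Z$ is a centered Gaussian process with covariance $\sigma^2h(|x-y|)$, where $\sigma>0$ and $h(0)=1$.
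- The weights $\lambda_i(x)$ are nonnegative and sum to one, and $\lambda_i(x_i)=1$.
- In the deterministic case, $\varepsilon_i=0$.
- In the stochastic case, the $\varepsilon_i$ are centered normal variables, independent of each other and of $Z$, with variances $\max\{\hat\sigma^2(x_i),\sigma_0^2\}/N_{k-1}(x_i)$. Here $\sigma_0>0$ is fixed and $\hat\sigma^2(x_i)$ is the sample variance, taken as zero for a single observation.

With the data held fixed, let $v_k(x)$ be the standard deviation of $Y_k(x)$, and let $p_k(x)$ be the probability that $Y_k(x)>\hat g_{k-1}^*$. The sampling density with respect to $\mu$ is

$$f_k(x)=\frac{p_k(x)}{\int_\Theta p_k\,d\mu}.\tag{2}$$

**Condition 1.** The function $h$ is non-increasing, and $h(r)<1$ for all $r>0$.

**Remark 1.** The original condition asks that $h$ be nonnegative and decreasing, and that

$$h(|y-z|)\ge h(|x-y|)\,h(|x-z|)\quad\text{for all }x,y,z\in\Theta.\tag{3}$$

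We read "decreasing" as strictly decreasing, since $h\equiv1$ would turn (2) into $0/0$ in the deterministic case. The original condition then implies Condition 1. We never use (3).

**Lemma 1.** *Suppose Condition 1 holds.*

*(a) If $x$ is at distance at least $r$ from every point of $\mathbb S_{k-1}$, then $v_k(x)\ge\sigma(1-h(r))$.*

*(b) In the stochastic case, if $x\in\mathbb S_{k-1}$, then $v_k(x)\ge\sigma_0/\sqrt{N_{k-1}(x)}$.*

*Proof.* For (a), the Cauchy–Schwarz inequality and (1) give

$$\sigma v_k(x)\ge\operatorname{Cov}\big(Y_k(x),Z(x)\big)=\sigma^2\Big(1-\sum_i\lambda_i(x)h(|x-x_i|)\Big)\ge\sigma^2(1-h(r)).$$

For (b), note that $Y_k(x_i)=\bar G_{k-1}(x_i)+\varepsilon_i$. ∎

### 3.2 Sampling by Acceptance and Rejection

The mean of $Y_k(x)$ is a weighted average of recorded values, so $p_k\le1/2$. Under Condition 1, Lemma 1 gives $p_k>0$ almost everywhere with respect to $\mu$. Hence $a_k=\int_\Theta 2p_k\,d\mu$ lies in $(0,1]$, and (2) is well defined. A point can be drawn as follows.

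**Step 1.** Generate a new independent trial $(X,U)$, uniform on $\Theta\times(0,1)$.

**Step 2.** Return $X$ if $U\le2p_k(X)$. If not, repeat Step 1.

The returned point lies in a set $A$ with probability

$$\sum_{i\ge0}(1-a_k)^i\int_A2p_k\,d\mu=\int_Af_k\,d\mu,$$

so this sampler is exact. All exact samplers give the same law for the run of the algorithm, so we may assume that this one is used.

**Lemma 2.** *Suppose Condition 1 holds, and fix $A\subseteq\Theta$ with $\mu(A)>0$. Almost every run has the following property: if its recorded values are bounded and $\inf_{k\ge1}\inf_{x\in A}v_k(x)>0$, then it samples $A$ in infinitely many iterations.*

*Proof.* Let $(X_k,U_k)$ be the first trial of iteration $k$. These pairs are i.i.d. uniform. So, with probability one, for every integer $j\ge1$ infinitely many of them lie in $A\times(0,1/j)$. Fix such a run. Suppose its recorded values lie in an interval of length $D$, and $v_k\ge v>0$ on $A$ for all $k$. With $\Phi$ the standard normal distribution function, there is a $j$ such that

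$$2p_k(x)\ge2\Phi(-D/v)\ge1/j\quad\text{for all }k\ge1\text{ and }x\in A.$$

Every pair $(X_k,U_k)$ in $A\times(0,1/j)$ is therefore accepted. ∎

The numbers $D$, $v$ and $j$ are chosen after the run is fixed. This is why no bound uniform over histories is needed.

## 4 CONVERGENCE OF THE GPS ALGORITHMS

### 4.1 Deterministic Continuous Problems

Let $\Theta$ be compact, and put $B(\delta)=\{x\in\Theta:|x-x^*|<\delta\text{ for some }x^*\in\Theta^*\}$. The assumption and the algorithm are those of Sun, Hong, and Hu (2011, Section 4.1).

**Assumption 1.** For each $\epsilon>0$ there is a $\delta>0$ such that $\mu(B(\delta))>0$ and $g>g^*-\epsilon$ on $B(\delta)$.

**GPS algorithm, deterministic case**

**Step 0.** Put $k=0$. Draw $s$ points from $\mu$ and evaluate $g$ at them.

**Step 1.** Increase $k$ by one. Draw $s$ independent points from $f_k$, evaluate $g$ at them, and form $\mathbb S_k$ and $\hat g_k^*$. Repeat this step.

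**Theorem 1.** *Under Assumption 1 and Condition 1, this algorithm satisfies $\hat g_k^*\to g^*$ almost surely, and hence in probability.*

*Proof.* Fix $\epsilon>0$ and take $\delta$ from Assumption 1. The sets $B(\delta-r)$ increase to $B(\delta)$ as $r\downarrow0$, so $A=B(\delta-r)$ has positive measure for some $r\in(0,\delta)$.

Consider a run that never samples $B(\delta)$. By the triangle inequality, all its sampled points are at distance at least $r$ from $A$. Lemma 1(a) gives $v_k\ge\sigma(1-h(r))>0$ on $A$ for all $k$. The recorded values lie in $[M,g^*]$, and yet $A$ is never sampled. By Lemma 2, such runs have probability zero.

Thus, almost surely, $g^*-\epsilon<\hat g_k^*\le g^*$ for all large $k$. Now take $\epsilon=1,1/2,1/3,\dots$. ∎

### 4.2 Stochastic Discrete Problems

Let $\Theta$ be finite, and let $G_1(x),G_2(x),\dots$ be simulation observations with mean $g(x)$. A *batch* of size $m$ at $x$ is a copy of $(G_1(x),\dots,G_m(x))$ generated independently of everything else. Observations within a batch may be dependent. The assumption, algorithm and condition below are those of Sun, Hong, and Hu (2011, Section 4.2), except that we omit their monotonicity and limit requirements on $\psi$.

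**Assumption 2.** There is a function $\psi$ such that, for each $\epsilon>0$ and all sufficiently large $m$,

$$\max_{x\in\Theta}\Pr\Big\{\Big|\frac1m\sum_{i=1}^mG_i(x)-g(x)\Big|\ge\epsilon\Big\}\le\psi(m,\epsilon).$$

**GPS algorithm, stochastic case**

**Step 0.** Put $k=0$. Draw $s$ points from $\mu$, take a batch of size $m_0$ at each, and find $x_0^*$ and $\hat g_0^*$.

**Step 1.** Increase $k$ by one and draw $s$ independent points from $f_k$.

**Step 2.** Take a batch of size $m_k$ at each member of the set formed by these points and $x_{k-1}^*$. Update the counts and sample means, find $x_k^*$ and $\hat g_k^*$, and return to Step 1.

**Condition 2.** The positive integers $m_k$ are strictly increasing, and $\sum_k\psi(m_k,\epsilon)<\infty$ for each $\epsilon>0$.

**Theorem 2.** *Under Assumption 2 and Conditions 1 and 2, this algorithm satisfies $\hat g_k^*\to g^*$ almost surely, and hence in probability.*

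*Proof.* We first show that, almost surely, for every $x\in\Theta$,

$$\bar G_k(x)\text{ is bounded once defined, and tends to }g(x)\text{ if }N_k(x)\to\infty.\tag{4}$$

Generate in advance an independent batch of size $m_k$ for every pair $(k,x)$, and let the algorithm read those it needs. Let $e_k(x)$ be the batch mean minus $g(x)$. Assumption 2 and Condition 2 give $\sum_k\Pr\{|e_k(x)|\ge\epsilon\}<\infty$ for each $\epsilon>0$. By the first Borel–Cantelli lemma, $e_k(x)\to0$ almost surely. The error $\bar G_k(x)-g(x)$ is the average of those $e_j(x)$ that have been read, with weights $m_j/N_k(x)$. So for every $J\ge0$,

$$|\bar G_k(x)-g(x)|\le\frac1{N_k(x)}\sum_{j<J}m_j|e_j(x)|+\sup_{j\ge J}|e_j(x)|.$$

Taking $J=0$ gives the boundedness in (4). Letting $k\to\infty$ and then $J\to\infty$ gives the limit.

Now fix a run for which (4) holds and the property in Lemma 2 holds for every singleton of $\Theta$. Since $\Theta$ is finite, almost every run qualifies, and its recorded values are bounded. Choose $r>0$ so that distinct points of $\Theta$ are at least $r$ apart. Suppose that, for some $x$ and some $N\ge1$, we have $N_k(x)\le N$ for all $k$. Then Lemma 1 gives

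$$v_k(x)\ge\min\big\{\sigma(1-h(r)),\ \sigma_0/\sqrt N\big\}>0\quad\text{for all }k\ge1.$$

By Lemma 2, $x$ is sampled in infinitely many iterations, which contradicts $N_k(x)\le N$. Hence $N_k(x)\to\infty$ for every $x$, and (4) gives $\bar G_k(x)\to g(x)$. Taking the maximum over the finite set $\Theta$ completes the proof. ∎

**Remark 2.** Assumption 2 and Condition 2 are used only to obtain (4). Suppose instead that the observations at each point are i.i.d. and integrable. The algorithm can then read them in order from one sequence per point, and (4) follows from the strong law of large numbers. In this case the conclusion of Theorem 2 holds under Condition 1 for any positive integers $m_k$, including a constant batch size.

## 5 AN EXAMPLE

Sun, Hong, and Hu (2011, Remark 5) list the Gaussian correlation $h(t)=e^{-\theta t^2}$, $\theta>0$, among those satisfying (3). However, it violates (3) whenever $\Theta$ contains two distinct points $y,z$ and their midpoint $x$. With $t=|x-y|$,

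$$h(|y-z|)=e^{-4\theta t^2}<e^{-2\theta t^2}=h(|x-y|)\,h(|x-z|).$$

Their numerical example uses this correlation to maximize a continuous function on $[0,100]^2$, so it falls outside their Theorem 1 as stated. The Gaussian correlation does satisfy our Condition 1, and a continuous function on a closed square is bounded and satisfies Assumption 1. Theorem 1 above therefore gives almost sure convergence in that example.
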